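\documentclass[11pt,a4paper]{article}
\usepackage[hmargin=2.4cm,vmargin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\dd}{\,{\rm d}}

\title{Chaos in almost symmetric excitatory and inhibitory neural populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

The order parameters of an excitatory and an inhibitory population, with Lorentzian excitabilities and pulses $1-\cos\theta$, obey a four dimensional system that collapses onto a plane when both populations have the same parameters. We ask whether an arbitrarily small mismatch can make this system chaotic. For Adler units it cannot: every symmetric parameter point has a neighborhood in which the topological entropy is zero. For theta neurons the same holds if the net inhibition $k_I-k_E$ is at most $4$, and this bound is sharp. For every larger net inhibition and every sufficiently narrow Lorentzian, there is a central excitability at which suitable, arbitrarily small mismatches create a Shilnikov loop and horseshoes. The proofs use no numerical computation.

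\bigskip

\noindent\textbf{Classical models of a neural oscillator have two variables and cannot be chaotic. The exact mean field equations of two populations of excitable units have four, and yet they often behave as if they had two. Roulet and Mindlin traced this to an attracting plane that exists when the populations have equal parameters. Here we determine when closeness to that case really excludes chaos. The answer separates two models whose computed bifurcation diagrams look alike. Adler units are always protected. Theta neurons can lose the protection once the inhibitory coupling exceeds the excitatory one by more than four, although the plane still attracts every trajectory of the symmetric system.}

\section{Introduction}

Wilson and Cowan described interacting excitatory and inhibitory neurons by a planar system for their activities \cite{WC}. The ansatz of Ott and Antonsen \cite{OA} later made it possible to derive macroscopic equations from the dynamics of the units. It was applied to theta neurons by Luke, Barreto and So \cite{LBS}, and Montbri\'o, Paz\'o and Roxin found equivalent equations for the firing rate and the mean voltage \cite{MPR}. In these descriptions each population contributes two variables.

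Roulet and Mindlin \cite{RM} studied the resulting four dimensional neural oscillator for Adler units and for theta neurons. Near symmetric parameters they found bifurcation diagrams of Wilson--Cowan type in both models, while the chaotic attractor they reported lies far from symmetry. They showed that the symmetric Adler system has an invariant plane, argued that it is generally stable, and expected a two dimensional manifold to survive small mismatches. This suggests a question that does not seem to have been raised: \emph{how close to the symmetric case can chaos occur?}

Most of the related evidence is numerical. Cycles and homoclinic loops of one inhibitory theta population have been found by continuation \cite{LBS,JHM}, and Pietras has analyzed how its Hopf bifurcations depend on the pulse shape \cite{Pietras}. Chaos has been observed in two identical populations \cite{RP} and in forced excitatory--inhibitory populations with synaptic variables \cite{CMM}. These studies do not decide whether chaos can accumulate on parameters at which a plane attracts all trajectories.

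We show that this never happens for Adler units. For theta neurons with given couplings, it happens at some Lorentzian distribution of excitabilities if and only if $k_I-k_E>4$. Chaos means positive topological entropy here, and we do not claim that the chaotic sets attract. They arise from a saddle-focus loop. In four dimensions Shilnikov's theorem has global hypotheses, which have been checked in other systems by rigorous numerics \cite{CKP}. We check them by analytic continuation in the coupling matrix.

Section \ref{sec:model} introduces the models and states the theorem. Section \ref{sec:near} gives criteria that exclude chaos, which are applied to Adler units in Section \ref{sec:adler} and to theta neurons in Section \ref{sec:theta}. Section \ref{sec:chaos} constructs the chaotic examples, and Section \ref{sec:disc} discusses the results. Two calculations are left to the appendices.

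\section{The symmetric neural oscillator}\label{sec:model}

Let $z$ and $\tilde z$ be the order parameters of the excitatory and the inhibitory population, each in the closed unit disk. Their inputs are
\[
I=k_E(1-\Re z)-k_I(1-\Re\tilde z),\qquad
\tilde I=\tilde k_E(1-\Re z)-\tilde k_I(1-\Re\tilde z).
\]
The equations derived in \cite{RM} are
\begin{align}
\dot z&=[-\Delta+i(\omega_0+I)]z-\tfrac i2(1+z^2)&&\text{(Adler units)},\label{eq:adler}\\
\dot z&=2iz+\tfrac12[-\Delta+i(\eta_0-1+I)](1+z)^2&&\text{(theta neurons)},\label{eq:theta}
\end{align}
together with their tilded copies. Each model has eight parameters, of which the widths $\Delta,\tilde\Delta$ and the four couplings are positive. A parameter point is \emph{symmetric} if every tilded parameter equals its untilded partner. Its net inhibition is then
\[
\kappa=k_I-k_E .
\]
A parameter point is \emph{chaotic} if the flow has a compact invariant set of positive topological entropy.

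\begin{theorem}
{\rm(a)} For Adler units, every symmetric point has a neighborhood without chaotic points.

{\rm(b)} For theta neurons, the same is true of every symmetric point with $\kappa\le4$.

{\rm(c)} For theta neurons, fix $k_E,k_I>0$ with $\kappa>4$. For every sufficiently small $\Delta>0$ there is an $\eta_0$ such that the symmetric point $(\eta_0,\Delta,k_E,k_I)$ is a limit of chaotic points, each having a homoclinic loop to a saddle-focus and horseshoes.
\end{theorem}

Write $z=x+iy$ and $P=1-|z|^2$. In the two models, respectively,
\begin{equation}\label{eq:P}
\dot P=yP+2\Delta|z|^2,\qquad
\dot P=-[(\eta_0-1+I)y+\Delta(1+x)]P+\Delta|1+z|^2 .
\end{equation}
In the second model $z=-1$ is crossed with nonzero speed. So in both, a trajectory that meets the unit circle was outside the disk just before, and compact invariant sets lie in the open disks.

For theta neurons we use the variable $W=v+ia$, $a>0$, defined by $z=(1+iW)/(1-iW)$ \cite{MPR}. The activity is $a/\pi$, and Eq.~\eqref{eq:theta} becomes $\dot W=W^2+\eta_0+i\Delta+I$. The mean pulse $H=1-\Re z$ and its derivatives are
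\begin{equation}\label{eq:H}
H=2-\frac{2(1+a)}D,\quad H_v=\frac{4(1+a)v}{D^2},\quad
H_a=\frac{2[(1+a)^2-v^2]}{D^2},\quad D=(1+a)^2+v^2 .
\end{equation}

The collapse described in \cite{RM} is in fact global. This follows from the hyperbolic geometry of the disk, a familiar tool for sinusoidally driven phases \cite{CEM}.

\begin{lemma}\label{lem:collapse}
At a symmetric point of either model, every compact invariant set lies in the diagonal $z=\tilde z$. In particular the diagonal attracts every trajectory.
\end{lemma}

\begin{proof}
Let $Q=|z-\tilde z|^2/(P\tilde P)=|W-\tilde W|^2/(4a\tilde a)$. Since $I=\tilde I$, the two models give
\[
\dot Q=-2\Delta\Big(1+\frac{|z|^2}P+\frac{|\tilde z|^2}{\tilde P}\Big)Q,\qquad
\dot Q=-\Delta\Big(\frac1a+\frac1{\tilde a}\Big)Q .
\]
At the maximum of $Q$ on a compact invariant set we have $\dot Q=0$, hence $Q=0$.
\end{proof}

On the diagonal we have the \emph{planar system} of one population with input $-\kappa(1-\Re z)$. The difference $Z=z-\tilde z$ (or $W-\tilde W$) has the linearized equation $\dot Z=\Lambda Z$, where $\Re\Lambda=y-\Delta$ for Adler units and $\Lambda=2W$ for theta neurons. On an equilibrium or a cycle, the mean $\tau$ of $\Re\Lambda$ is therefore a double transverse Lyapunov exponent. It is negative, as one sees by averaging $\dot P/P$ in the first model and $\dot a/a=2v+\Delta/a$ in the second.

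If $\kappa\ne0$, put $U=(k_I\tilde z-k_Ez)/\kappa$, or the same combination of $\tilde W$ and $W$. On the diagonal, the variation of $I$ depends only on that of $U$. So the linearization in the coordinates $(U,Z)$ is block diagonal, and its $U$ block is the linearized planar system.

\section{Invariant sets near the symmetric case}\label{sec:near}

To prove (a) and (b), suppose that a sequence of chaotic points converges to a symmetric point. Each carries an ergodic measure of positive entropy, with support $K_n$. Along a subsequence, $K_n$ converges in the Hausdorff metric to a set $K$.

Each $K_n$ is internally chain transitive: any two of its points are joined, within $K_n$, by pseudo-orbits with arbitrarily small jumps. This property passes to the limit. So $K$ is a compact, connected, invariant, internally chain transitive set of the symmetric system, and by Lemma \ref{lem:collapse} it lies in the diagonal. We use three known facts.

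\begin{itemize}
\item[(F1)] A nonempty attractor or repeller of the flow restricted to $K$ is all of $K$ \cite{Conley}.
\item[(F2)] If the planar system has finitely many equilibria, every point of $K$ is an equilibrium, lies on a cycle, or lies on a cyclic chain in $K$, that is, a consistently oriented closed chain of equilibria and connecting orbits \cite{BH}.
\item[(F3)] If a continuous subadditive cocycle over a flow on a compact set has negative growth rate for every ergodic measure, it tends to $-\infty$ uniformly \cite{Schreiber}.
\end{itemize}

By the Poincar\'e--Bendixson theorem, the ergodic measures on $K$ are carried by equilibria and cycles. We call such an orbit \emph{dominated} if both of its planar Lyapunov exponents exceed $\tau$.

\begin{lemma}\label{lem:criteria}
None of the following is possible:

{\rm(i)} $K$ is a single equilibrium or a single cycle;

{\rm(ii)} $\kappa\ne0$ and all equilibria and cycles in $K$ are dominated;

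{\rm(iii)} $K$ contains no cycle and just one equilibrium, and any two of the four eigenvalues there have a sum with negative real part.
\end{lemma}

\begin{proof}
(i) For large $n$, the set $K_n$ lies in a parameter dependent center manifold. Since $\tau<0$, the reduced system is a flow on a disk of dimension at most two, or an invertible return map of dimension at most one. Neither has positive entropy.

(ii) We use a standard cone argument. On $K$, the derivative of the time $-T$ map in the coordinates $(U,Z)$ is $\operatorname{diag}(M,N)$, where $N$ is a complex number. Applying (F3) to $\log\max(1,\|M\|)-\log|N|$, we find $T$ with $|N|\ge4\max(1,\|M\|)$ on $K$.

Suppose that the difference of two points of $K_n$ satisfies $|\delta U|\le|\delta Z|$. Since $Z\to0$ uniformly on $K_n$, both points are close to one point of $K$ when $n$ is large. Their images at time $-T$ then satisfy the same inequality, with $|\delta Z|$ at least doubled. These images are again in $K_n$, so iteration forces $\delta Z=0$. Hence $K_n$ is a Lipschitz graph over a subset of the $U$ plane. The projected vector field extends to a Lipschitz planar field. Its recurrent orbits are equilibria or cycles, so the entropy is zero.

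(iii) By (F3), some time $T$ map strictly contracts all two dimensional areas on $K$, hence on $K_n$ for large $n$. The two largest Lyapunov exponents of the measure on $K_n$ then have negative sum. The exponent along the flow is zero, so none is positive. Ruelle's inequality, which bounds the entropy by the sum of the positive exponents \cite{Ruelle}, gives a contradiction.
\end{proof}

By (i) and (F1), $K$ contains no equilibrium or cycle that attracts or repels within $K$. In particular \emph{every cycle in $K$ is dominated}, because both of its planar exponents must vanish. Also, (i) and (F2) give a contradiction whenever the planar system has finitely many equilibria and no cycles or cyclic chains.

\section{Results for Adler units}\label{sec:adler}

With $q=\omega_0-\kappa+(\kappa-1)x$, the planar vector field $F$ is
\begin{equation}
\dot x=-\Delta x-qy,\qquad \dot y=-\Delta y+qx-P/2 .
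\end{equation}
For real $\Omega$, let $z(\Omega)$ be the root of $z^2-2(\Omega+i\Delta)z+1$ in the disk. Equilibria correspond to the solutions of $\Omega=\omega_0-\kappa+\kappa\Re z(\Omega)$. The right side is bounded and analytic, so there are finitely many.

Suppose first that $\kappa\le2$. The divergence of $F$ is $-2\Delta+(2-\kappa)y$, and Eq.~\eqref{eq:P} gives
\begin{equation}\label{eq:dulac}
\operatorname{div}(P^{\kappa-2}F)=-2\Delta P^{\kappa-2}\Big(1+(2-\kappa)\frac{|z|^2}P\Big)<0 .
\end{equation}
A cycle or cyclic chain would enclose an invariant region, over which this expression must integrate to zero. So there are none, and we have the desired contradiction.

Now let $\kappa>2$. At an equilibrium $y<0$ by Eq.~\eqref{eq:P}, so $q=-\Delta x/y$ has the sign of $x$. The planar Jacobian is
\begin{equation}\label{eq:jac}
(y-\Delta)\,{\rm Id}+\begin{pmatrix}-\kappa y&-q\\ q+\kappa x&0\end{pmatrix}.
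\end{equation}
If $x\ne0$, the last matrix has positive trace and determinant, and the equilibrium is dominated.

An equilibrium with $x=0$ requires $\omega_0=\kappa$. The system is then invariant under $x\mapsto-x$. The diameter $x=0$ is invariant and contains exactly one equilibrium, which attracts along it at a nonzero rate. By the reflection symmetry, this equilibrium is either asymptotically stable or a topological saddle whose stable manifold is the diameter. The other points of the diameter leave the disk in backward time, so they are not in $K$. If the equilibrium belonged to $K$, it would thus attract or repel within $K$, which is impossible.

All equilibria and cycles in $K$ are therefore dominated, contrary to Lemma \ref{lem:criteria}(ii). This proves (a).

\section{Results for theta neurons with $\kappa\le4$}\label{sec:theta}

The planar vector field $F$ is now
\begin{equation}\label{eq:planar}
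\dot v=f(v,a):=v^2-a^2+\eta_0-\kappa H,\qquad \dot a=2av+\Delta .
\end{equation}
Its equilibria are given by the positive zeros of $\varphi(a)=f(-\Delta/2a,a)$, and the Jacobian determinant there is $-2a\varphi'(a)$. With $\delta=\Delta^2/4$,
\begin{equation}\label{eq:poly}
-a^4D\varphi=a^8+2a^7+(1+2\kappa-\eta_0)a^6+2(\kappa-\eta_0)a^5-\eta_0a^4-2\delta a^3+\delta(2\kappa-\eta_0-1)a^2-\delta^2 ,
\end{equation}
so they are finitely many. The planar eigenvalues are $2v+\mu$, where $\mu$ is a root of
\begin{equation}\label{eq:char}
\Pi(\mu)=\mu^2+\kappa H_v\,\mu+2a(2a+\kappa H_a).
\end{equation}

\subsection*{Net excitation: $\kappa\le0$}

We show that there is no cycle or cyclic chain. Otherwise there is one, $\Gamma$, that is a simple closed curve. All but countably many lines $a={\rm const}$ cross $\Gamma$ transversally, and the directions of crossing alternate along each line. But $\dot a$ increases with $v$, so there are at most two crossings. Hence $\Gamma$ consists of a rising graph $v_+(a)$ and a falling graph $v_-(a)$, with $v_-\le-\Delta/2a\le v_+$.

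We claim that $v_++v_-\le0$. This sum is negative at the extreme values of $a$. Suppose that it is positive on a maximal interval $(a_1,a_2)$. At each endpoint $v_+=-v_->0$, and $f$, which is even in $v$, has the same value on both graphs. Either the falling point is an equilibrium, so that $f=0$, or
\[
(v_++v_-)'=\frac{2\Delta f}{\Delta^2-4a^2v_+^2}
\]
with a negative denominator. Thus, on the rising graph, $f\le0$ at $a_1$ and $f\ge0$ at $a_2$.

Let $a_0$ be the last zero of $v_+$ before $a_1$. Since $f$ increases strictly with $v^2$, we have $f(0,a_0)\ge0>f(0,a_1)$. The function $f(0,a)=\eta_0-a^2-2\kappa a/(1+a)$ is concave. Together with Eq.~\eqref{eq:H}, this gives $f_a(v,a)\le f_a(0,a)<0$ for $a\ge a_1$. Along the rising graph over $[a_1,a_2]$ we then have $\dot f=f_vf+f_a\dot a<f_vf$. So $f<0$ at $a_2$, a contradiction that proves the claim.

It follows that $|v_+|\le|v_-|$. The integral over the interior of $\Gamma$ is therefore
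\[
\iint\operatorname{div}(a^{-2}F)\dd v\dd a
=-\kappa\int\frac{H(v_+,a)-H(v_-,a)}{a^2}\dd a-2\Delta\iint\frac{\dd v\dd a}{a^3}<0,
\]
which is impossible for an invariant region. This proves (b) for $\kappa\le0$.

\subsection*{Net inhibition: $0<\kappa\le4$}

By Lemma \ref{lem:criteria}(ii), $K$ contains an equilibrium $O$ that is not dominated. The roots of $\Pi$ at $O$ have positive sum, because $v<0$. So their product is nonpositive, which requires $H_a<0$. Hence $v^2>(1+a)^2$ and $D^2>4(1+a)^4$. By Eq.~\eqref{eq:H},
\begin{equation}\label{eq:four}
\Pi(4|v|)>16v^2\Big(1-\frac{\kappa(1+5a/4)}{D^2}\Big)>0 .
\end{equation}
This is the step that uses $\kappa\le4$. The roots satisfy $\mu_-\le0<\mu_+<4|v|$, so any two of the four real parts $2v+\mu_+,\,2v,\,2v,\,2v+\mu_-$ have negative sum. To contradict Lemma \ref{lem:criteria}(iii), it remains to show that $K$ contains no other equilibrium and no cycle.

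Since $1+2\kappa-\eta_0>\kappa-\eta_0>-\eta_0$, the coefficients in Eq.~\eqref{eq:poly} change sign at most three times. By Descartes' rule, $\varphi$ has at most three zeros, counted with multiplicity. It runs from $+\infty$ to $-\infty$, so at most one equilibrium has nonpositive determinant. That equilibrium is $O$, which has negative trace and is not a sink. The others are nodes, foci or centers, and lie on no cyclic chain. By (F2), every orbit in $K$ that is not an equilibrium or a cycle is homoclinic to $O$. At most two orbits leave $O$, so the union $\mathcal L$ of $O$ and its homoclinic orbits in $K$ is compact.

If $K\ne\mathcal L$, connectedness gives a sequence of cycles in $K$ that approach $\mathcal L$, and hence pass arbitrarily near $O$. After each close passage they follow an orbit leaving $O$. That orbit lies in $K$, so it brings them back near $O$. A planar cycle meets a transversal segment at most once, so these cycles close up after at most two excursions. Their mean divergence therefore tends to the trace at $O$, which is negative. They are eventually attracting, which is impossible in $K$. So $K=\mathcal L$, and (b) is proved.

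The cases without cycles give a stronger conclusion.

\begin{corollary}
A symmetric point with $\kappa\le2$ (Adler units) or $\kappa\le0$ (theta neurons) has a neighborhood in which the system has no nonconstant periodic orbit.
\end{corollary}

\begin{proof}
Otherwise take periodic orbits as the sets $K_n$. By (F2), their limit is one equilibrium. Its planar trace is negative, by Eq.~\eqref{eq:dulac} or because $4v-\kappa H_v<0$. So its center manifold has dimension at most one and contains no periodic orbit.
\end{proof}

\section{Chaos for theta neurons with $\kappa>4$}\label{sec:chaos}

We use Shilnikov's theorem in the following form \cite{Shilnikov,Deng,HS}. Suppose that an analytic flow in $\mathbb R^4$ has an equilibrium at the origin with eigenvalues $\lambda_u$, $\lambda_s$ and a nonreal pair of real part $\gamma$, where
\[
\lambda_s<\gamma<0<\lambda_u+\gamma .
\]
Let $X(t)$ be a homoclinic orbit. Let $\Psi(t)$ be the nonzero bounded solution of the adjoint variational equation, which is unique up to scale. Fix $\lambda\in(\lambda_s,\gamma)$. \emph{If neither $X(t)$ nor $\Psi(-t)$ is $O(e^{\lambda t})$ as $t\to+\infty$, every neighborhood of the loop contains suspended horseshoes.} The two excluded cases are called an orbit flip and an inclination flip.

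The starting point is a planar loop, constructed in Appendix \ref{app:loop}.

\begin{lemma}\label{lem:loop}
Every number greater than $4$ has a neighborhood $\mathcal J$ with the following property. For each sufficiently small $\Delta>0$ and all but finitely many $\kappa\in\mathcal J$, there is an $\eta_0\in(0,2\kappa)$ at which Eq.~\eqref{eq:planar} has a homoclinic loop to a saddle $W_*=v_*+ia_*$ whose eigenvalues satisfy
\begin{equation}\label{eq:eig}
-\lambda_u<\lambda_s<2v_*<0,\qquad \lambda_u/\lambda_s\notin\mathbb Z .
\end{equation}
The loop splits to opposite sides as the excitability crosses $\eta_0$.
\end{lemma}

The transverse eigenvalues are $2v_*\pm2ia_*$. So in four dimensions this saddle is a saddle-focus satisfying Shilnikov's inequalities. There is no chaos yet, because the loop arrives along the $\lambda_s$ direction and does not spiral. We show that a small mismatch produces a loop with neither flip. This suffices for (c): the finitely many exceptional $\kappa$ are reached by a limit with $k_E$ and $\Delta$ fixed, since $\eta_0$ stays bounded.

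Label the populations $j=1,2$ and put
\[
\ell=(-k_E,k_I)/\kappa,\qquad p=(k_I,k_E)/\kappa ,
\]
so that $\ell_1+\ell_2=p_1-p_2=1$ and $\ell\cdot p=0$. Replace the signed coupling matrix, whose rows are both $(k_E,-k_I)$, by
\begin{equation}\label{eq:J}
J_{jl}=-\beta\delta_{jl}-(\kappa-\beta)(1+\epsilon p_j)\ell_l .
\end{equation}
For small $\beta$ and $\epsilon$ this is a small perturbation, and it preserves the signs of the couplings.

For $\eta$ near $\eta_0$, let $W_*$ be the planar saddle at excitability $\eta$. Keep both widths equal to $\Delta$, and give population $j$ the central excitability $\eta-(\kappa+J_{j1}+J_{j2})H(W_*)$. Regard $X_j=W_j-W_*$ as a column vector in $\mathbb R^2$, and let
\[
b=(1,0)^T,\qquad h(X)=H(W_*+X)-H(W_*),\qquad F_\beta(X)=2W_*X+X^2-\beta h(X)b ,
\]
where the first two terms of $F_\beta$ are complex products. The equations become
\begin{equation}\label{eq:family}
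\dot X_j=F_\beta(X_j)-(\kappa-\beta)(1+\epsilon p_j)\,b\sum_l\ell_l\,h(X_l).
\end{equation}

The matrix $J$ has eigenvalues $-\kappa$ and $-\beta$. The spectrum at the origin is therefore that of $DF_\kappa(0)$ together with that of $DF_\beta(0)$, as in the master stability decomposition \cite{PC}. Fix $\lambda\in(\lambda_s,2v_*)$. For small $\beta$ and $\eta$ near $\eta_0$, the second matrix has a nonreal pair of real part $\gamma\in(\lambda,0)$, and Shilnikov's inequalities hold.

Fix such a $\beta>0$. At $\epsilon=0$ the diagonal is still invariant and carries the planar field $F_\kappa$. Let $\xi(t)$ be its loop at $\eta_0$, and let the row vector $\psi(t)\ne0$ be its bounded adjoint solution. As $\eta$ crosses $\eta_0$, the unstable manifold passes from one side of the three dimensional local stable manifold to the other. By continuity, for every small $\epsilon$ there is a homoclinic orbit $X=(X_1,X_2)$ at some $\eta_\epsilon\to\eta_0$, and $X_j\to\xi$ uniformly on $\mathbb R$.

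Write its bounded adjoint solution as $\Psi=(\ell_1\psi_1,\ell_2\psi_2)$. Then
\begin{equation}\label{eq:adjoint}
-\dot\psi_j=\psi_jDF_\beta(X_j)-(\kappa-\beta)\Big[\sum_l\ell_l(1+\epsilon p_l)\,\psi_lb\Big]Dh(X_j).
\end{equation}
With a suitable normalization, $\psi_j\to\psi$ locally uniformly, with a uniform bound on $\mathbb R$.

For $\epsilon\ne0$ put $u_\epsilon=(X_1-X_2)/\epsilon$ and $\chi_\epsilon=(\psi_1-\psi_2)/\epsilon$. Subtracting the two equations in \eqref{eq:family}, and the two in \eqref{eq:adjoint}, gives exact linear equations for these quantities. Their forcing terms are $O(|X|)$ and $O(|u_\epsilon||\Psi|)$, uniformly in $\epsilon$. Their coefficient matrices converge uniformly to $A(t)=DF_\beta(\xi(t))$, and the limiting equations are
\begin{align}
\dot u&=Au-(\kappa-\beta)h(\xi)b,\label{eq:u}\\
-\dot\chi&=\chi A+u^TR,\qquad R=\psi\,D^2F_\kappa(\xi).\label{eq:chi}
\end{align}
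Here $R$ is the symmetric matrix obtained by contracting the Hessian of $F_\kappa$ with $\psi$.

Since $A(t)\to DF_\beta(0)$ at both ends, for any $\delta>0$ and all small $\epsilon$ the propagators of these coefficient matrices satisfy
\begin{equation}\label{eq:prop}
\|\Phi(t,t')\|\le C_\delta\,e^{\gamma(t-t')+\delta|t-t'|}\qquad(t,t'\in\mathbb R).
\end{equation}
Apply variation of constants, from $-\infty$ for $u_\epsilon$ and from $+\infty$ for $\chi_\epsilon$. It shows that both are uniformly bounded and converge to the unique bounded solutions $u,\chi$ of Eqs.~\eqref{eq:u} and \eqref{eq:chi}.

Suppose that an orbit flip occurs along a sequence $\epsilon\to0$. The loop then enters the local strong stable manifold, so $|X(t)|\le Ce^{\lambda t}$ for $t\ge0$, with $C$ independent of $\epsilon$. Now $u_\epsilon$ decays faster than any homogeneous solution, so it is also given by variation of constants from $+\infty$. By Eq.~\eqref{eq:prop}, $|u_\epsilon(t)|\le C'e^{\lambda t}$ uniformly, and hence $u(t)=O(e^{\lambda t})$.

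Likewise, an inclination flip along a sequence gives $|\Psi(-t)|\le Ce^{\lambda t}$ for $t\ge0$. The constant is uniform by the roughness of exponential dichotomies. Variation of constants from $-\infty$ then gives $\chi(-t)=O(e^{\lambda t})$. Appendix \ref{app:flip} excludes both conclusions:

\begin{lemma}\label{lem:flip}
Under the conditions \eqref{eq:eig}, for all sufficiently small $\beta>0$ neither $u(t)$ nor $\chi(-t)$ is $O(e^{\lambda t})$ as $t\to+\infty$.
\end{lemma}

Shilnikov's theorem therefore applies for every small $\beta>0$ and all sufficiently small $\epsilon\ne0$. These parameter points accumulate on the symmetric one, which proves (c).

\section{Discussion and conclusions}\label{sec:disc}

The diagonal attracts every trajectory of the symmetric neural oscillator, but this alone does not control nearby systems. Trajectories spiral around the diagonal as they approach it. If this spiral is the slowest decay at a saddle, and the saddle has a loop and expands fast enough, a small mismatch can produce chaos.

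For Adler units, Eqs.~\eqref{eq:dulac} and \eqref{eq:jac} show that a loop and a slow spiral never occur together. For inhibitory theta neurons the spiral can be the slowest decay, because the mean pulse decreases with the activity where $|v|>1+a$. The value $\kappa=4$ enters through two independent calculations. It is the bound in the local inequality \eqref{eq:four}, and it is the zero of the global splitting integral \eqref{eq:Theta}. Their agreement makes the threshold exact.

The bifurcation diagrams in \cite{RM} were computed near symmetric points with $\kappa<0$. By the corollary, their oscillations require a mismatch of finite size. Moreover, for $\kappa<0$ the planar trace at every equilibrium is smaller than $2\tau$, by Eqs.~\eqref{eq:jac} and \eqref{eq:char}. So the diagonal is not normally hyperbolic there, and the usual persistence theorems do not apply to it.

The theorem gives no estimate of the size of the neighborhoods without chaos. It also leaves open whether the horseshoes in (c) are accompanied by strange attractors.

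\appendix
\section{Homoclinic loops for narrow distributions}\label{app:loop}

We prove Lemma \ref{lem:loop} by a Melnikov argument. Parametrize the excitability by
\[
\eta_0=(c-1)(c'-1),\qquad c'=2\kappa/c,\qquad r=c'/c-1,\qquad \nu=\sqrt{c-1}.
\]
We let $c$ range over $[c_1,\sqrt\kappa\,]$, where $c_1$ is fixed and $2<c_1<\min(4,\sqrt\kappa)$. Then $r\ge1$, $0<\eta_0<2\kappa$, and $\eta_0$ increases with $c$. All limits below are uniform for $\kappa$ in a small compact interval $\mathcal J\subset(4,\infty)$.

Put $L=c(1+a)-D$ and $L'=c'(1+a)-D$, and define
\[
G=a^rL\,(L')^{-r-1},\qquad B=rD\,a^{r-1}(L')^{-r-2}.
\]
Differentiation gives $G_v=-2avB$ and $G_a=fB$. Along solutions of Eq.~\eqref{eq:planar} we thus have the exact identity
\begin{equation}\label{eq:G}
\dot G=\Delta\,B\,\dot v .
\end{equation}

At $\Delta=0$ there are saddles $O_\pm=(\pm\nu,0)$, with eigenvalues $\mp2\nu r$ and $\pm2\nu$. On $a=0$ we have $f=LL'/D$, so a segment of this line, the \emph{base}, runs from $O_-$ to $O_+$. On the invariant circle $L=0$ we have $\dot W=W^2-\nu^2$, so its part in $a>0$, the \emph{arch}, runs from $O_+$ back to $O_-$. Near this closed curve $L'>0$.

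For small $\Delta>0$, the saddle $O_-$ moves into $a>0$ and becomes $W_*$, while $O_+$ moves into $a<0$. The unstable separatrix of $W_*$ follows the base. It cannot leave $a>0$, so after passing $O_+$ it follows the arch. Let $q^u$ be the point where it meets a short segment of $v=0$ at the top of the arch. Let $q^s$ be the point where the stable separatrix meets that segment. The function $G$ is a coordinate on the segment, and Eq.~\eqref{eq:G} gives the splitting
\[
m:=G(q^u)-G(q^s)=\Delta\int_\Gamma B\dd v ,
\]
where $\Gamma$ runs from $q^s$ through $W_*$ to $q^u$. For fixed $\Delta>0$, $m$ is analytic in $c$ and $\kappa$.

As $\Delta\to0$, the path $\Gamma$ converges in $C^1$ to the base and the arch, away from the saddles. Its length within distance $\delta$ of them is uniformly $O(\delta)$, and $B$ is bounded. So we may take the limit on the base and on the arch separately.

For fixed $r>1$ the base contributes nothing. On the arch, put $1+a=c/(1+s^2)$ and $v=cs/(1+s^2)$, with $s$ running from $\nu$ to $-\nu$. This gives
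\begin{equation}\label{eq:arch}
\frac m\Delta\longrightarrow r^{-r-1}c^{-2r-1}\int_{-\nu}^{\nu}(\nu^2-s^2)^{r-1}(s^2-1)\dd s .
\end{equation}
The mean of $s^2$ under this weight is $\nu^2/(2r+1)$, so the limit has the sign of $c-2r-2$. In particular $m(c_1)<0$ for small $\Delta$.

Next choose $c_2$ so that $r=1+\sqrt\Delta$. Then $c_2\to\sqrt\kappa$. If $|v|\le C$ on $\Gamma$, the equation for $\dot a$ gives $a\ge\Delta/2C$ along the unstable separatrix. Hence $a^{r-1}\to1$ there, and the base does contribute. Put $\vartheta=1-1/\sqrt\kappa$, and on the base put $v=\nu t$ and $w=1-t^2$. Adding the two contributions,
\begin{equation}\label{eq:Theta}
\frac{m(c_2)}\Delta\longrightarrow\frac{2\nu}\kappa\,\Theta(\vartheta),\qquad
\Theta(\vartheta)=\int_0^1\frac{1-\vartheta w}{(1+\vartheta w)^3}\dd t+\frac{4\vartheta-3}3 .
\end{equation}
At $\vartheta=1/2$ the integrand has the primitive $4t/[3(3-t^2)^2]$, so $\Theta(1/2)=0$. For $\vartheta\ge1/2$,
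\[
\Theta'(\vartheta)=\frac43-\int_0^1\frac{w(4-2\vartheta w)}{(1+\vartheta w)^4}\dd t
>\frac43-\int_0^1\frac{4w}{1+2w}\dd t>0 .
\]
Since $\kappa>4$ means $\vartheta>1/2$, we get $m(c_2)>0$ for small $\Delta$. By analyticity, $m$ has an isolated zero with a change of sign in $(c_1,c_2)$. This is the loop.

At this zero $\lambda_u=2\nu r+O(\Delta)$, $\lambda_s=-2\nu+O(\Delta)$ and $r>1+\sqrt\Delta$. Hence $\lambda_u+\lambda_s>0$. Moreover $H_a=2(2-c)/c^2+O(\Delta)$ and $a_*=O(\Delta)$, so $\Pi(0)<0$ in Eq.~\eqref{eq:char}. Hence $\lambda_s<2v_*$.

It remains to avoid $\lambda_u=n|\lambda_s|$, for the finitely many integers $n\ge2$ that can occur. For small $\Delta$, each such condition defines an analytic graph $c(\kappa)$ over $\mathcal J$, close to the curve $r=n$. The definition of $m$ and Eq.~\eqref{eq:arch} remain valid along it, even if it extends slightly below $c_1$. On $r=n$, the limit \eqref{eq:arch} vanishes only at $\kappa=2(n+1)^3$. So for small $\Delta$, $m$ is not identically zero on the graph and has finitely many zeros there. Discarding these values of $\kappa$ proves the lemma.

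For a concrete example take $\kappa=125/4$. The limit \eqref{eq:arch} changes sign at $c=5$, $r=3/2$, which gives loops satisfying \eqref{eq:eig} with $\eta_0\to46$ as $\Delta\to0$.

\section{On the absence of flips}\label{app:flip}

We prove Lemma \ref{lem:flip} by continuing analytically to $\beta=\kappa$. There the matrix \eqref{eq:J} is diagonal, the populations decouple, and Eqs.~\eqref{eq:u} and \eqref{eq:chi} have explicit solutions. Note that $\xi$, $\psi$ and $R$ do not depend on $\beta$.

Let $s_1,s_2$ be the eigenvalues of $DF_\beta(0)$. By Eq.~\eqref{eq:char}, their characteristic polynomial is affine in $\beta$. At both $\beta=0$ and $\beta=\kappa$ it is positive on the real line outside $[\lambda_s,\lambda_u]$, and the mean of its roots lies in that interval. So $\Re s_i\in[\lambda_s,\lambda_u]$ for $0\le\beta\le\kappa$. Choose a bounded, connected complex neighborhood $\mathcal U$ of $[0,\kappa]$ on which
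\begin{equation}\label{eq:strip}
2\lambda_s<\Re s_i<\lambda_u-\lambda_s .
\end{equation}

We use the Frobenius method in the following form. Let $\sigma=e^{\alpha t}$ with $\alpha\ne0$. Suppose that $M$ and $g$ are analytic in $(\sigma,\beta)$ near $\sigma=0$, and that $g=O(\sigma^{n_0})$. If $n\alpha$ is not an eigenvalue of $M(0,\beta)$ for any $n\ge n_0$, then $\dot Y=MY+g$ has a unique solution that is analytic in $\sigma$ and $O(\sigma^{n_0})$. This solution is analytic in $\beta$.

Put $\sigma_-=e^{\lambda_ut}$ and $\sigma_+=e^{\lambda_st}$. The loop $\xi$ is analytic in $\sigma_-$ near $t=-\infty$ and in $\sigma_+$ near $t=+\infty$, because the flow on each analytic separatrix is analytically linearizable. The formula $\psi=\exp(-\int\operatorname{div}F_\kappa\dd t)\,\dot\xi^\perp$ then shows that $e^{\lambda_st}\psi$ is analytic in $\sigma_-$, and $e^{\lambda_ut}\psi$ is analytic in $\sigma_+$.

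\medskip
\emph{The equation for $u$.} Substituting $u=\xi+\zeta$ in Eq.~\eqref{eq:u} gives
\[
\dot\zeta=A\zeta+\big[DF_\beta(\xi)\xi-F_\beta(\xi)\big],
\]
where the bracket is $O(|\xi|^2)$. By \eqref{eq:strip} and $\lambda_u>|\lambda_s|$, there is no resonance for $n\ge2$ at either end. We obtain solutions $u^\pm=\xi+O(\sigma_\pm^2)$, which extend to all $t$ and are analytic in $\beta\in\mathcal U$.

For small real $\beta$, the bounded solution is $u=u^-$, and $u^+$ is the only solution that is $O(e^{\lambda t})$ at $+\infty$. At $\beta=\kappa$, Eq.~\eqref{eq:u} is the variational equation of the loop, so
\[
u^-=\dot\xi/\lambda_u,\qquad u^+=\dot\xi/\lambda_s .
\]
These differ. Hence $u^-(0)-u^+(0)$ has only isolated zeros in $\mathcal U$, which proves the first assertion.

\medskip
\emph{The equation for $\chi$.} From now on take $u=u^-$ in Eq.~\eqref{eq:chi}. Near $-\infty$, look for $\chi^-=e^{-\lambda_st}Y$ with $Y=O(\sigma_-)$. The nonresonance condition is $n\lambda_u\ne\lambda_s-s_i$ for $n\ge1$, and it holds on $\mathcal U$.

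Near $+\infty$ the function $u^-$ need not be analytic in $\sigma_+$, and it may grow. We therefore set
\[
\chi^+=e^{-\lambda_ut}\big(V+(u^-)^TS\big),
\]
with a matrix $S$ and a row vector $V$. This solves Eq.~\eqref{eq:chi} provided that
\begin{align*}
\dot S&=\lambda_uS-A^TS-SA-e^{\lambda_ut}R,\\
\dot V&=\lambda_uV-VA+(\kappa-\beta)h(\xi)\,b^TS .
\end{align*}
The first equation has a solution analytic in $\sigma_+$ unless $n\lambda_s=\lambda_u-s_i-s_j$ for some $n\ge0$. Only finitely many $n$ can occur on $\mathcal U$, and each gives a polynomial equation for $\beta$. None of these holds at $\beta=0$, where $\Re s_i<0$. None holds at $\beta=\kappa$, where the right side is $-\lambda_u$, $-\lambda_s$ or $\lambda_u-2\lambda_s$, and $\lambda_u/\lambda_s$ is not an integer.

The second equation then has an analytic solution $V=O(\sigma_+)$, since $n\lambda_s\ne\lambda_u-s_i$ for $n\ge1$ by \eqref{eq:strip}. So $\chi^\pm$ are analytic in $\beta$ on $\mathcal U$ minus a finite set. This domain is connected and contains $0$ and $\kappa$.

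For small real $\beta$, the bounded solution is $\chi=\chi^+$, and $\chi^-$ is the only solution with $\chi(-t)=O(e^{\lambda t})$. At $\beta=\kappa$, differentiating $-\dot\psi=\psi A$ shows that $\dot\psi/\lambda_u$ solves Eq.~\eqref{eq:chi}. Also $V=0$ there, so $\chi^+=O(e^{(\lambda_s-\lambda_u)t})$ decays faster at $+\infty$ than any nonzero homogeneous solution. The prescribed behavior at the two ends thus identifies
\[
\chi^-=\frac{\dot\psi+\lambda_s\psi}{\lambda_u},\qquad
\chi^+=\frac{\dot\psi+\lambda_u\psi}{\lambda_u}.
\]
These differ, so $\chi^-(0)-\chi^+(0)$ has only isolated zeros. It is therefore nonzero for all small $\beta>0$, which completes the proof.

\begin{thebibliography}{99}\small
\bibitem{WC} H. R. Wilson and J. D. Cowan, Biophys. J. \textbf{12}, 1 (1972).
\bibitem{OA} E. Ott and T. M. Antonsen, Chaos \textbf{18}, 037113 (2008).
\bibitem{LBS} T. B. Luke, E. Barreto and P. So, Neural Comput. \textbf{25}, 3207 (2013).
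\bibitem{MPR} E. Montbri\'o, D. Paz\'o and A. Roxin, Phys. Rev. X \textbf{5}, 021028 (2015).
\bibitem{RM} J. Roulet and G. B. Mindlin, \emph{Average activity of excitatory and inhibitory neural populations}, arXiv:1608.07364.
\bibitem{JHM} B. J\"uttner, C. Henriksen and E. A. Martens, \emph{Birth and destruction of collective oscillations in a network of two populations of coupled type 1 neurons}, arXiv:2009.11589.
\bibitem{Pietras} B. Pietras, \emph{Pulse shape and voltage-dependent synchronization in spiking neuron networks}, arXiv:2304.09813.
\bibitem{RP} I. Ratas and K. Pyragas, \emph{Symmetry breaking in two interacting populations of quadratic integrate-and-fire neurons}, arXiv:1705.06490.
\bibitem{CMM} G. Contreras-Aso, F. J. Mar\'in-Rodr\'iguez and G. B. Mindlin, \emph{Torus breakdown and collective chaos in heterogeneously forced excitatory--inhibitory neural populations with cascaded synapses}, arXiv:2611.32826.
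\bibitem{CKP} B. A. Coomes, H. Ko\c{c}ak and K. J. Palmer, \emph{Shilnikov saddle-focus homoclinic orbits from numerics: higher dimensions}, J. Dynam. Differential Equations (2022).
\bibitem{CEM} B. Chen, J. R. Engelbrecht and R. Mirollo, J. Phys. A \textbf{50}, 355101 (2017).
\bibitem{Conley} C. Conley, \emph{Isolated Invariant Sets and the Morse Index} (AMS, 1978).
\bibitem{BH} M. Bena\"im and M. W. Hirsch, \emph{Chain recurrence in surface flows}, Discrete Contin. Dyn. Syst. \textbf{1}, 1 (1995).
\bibitem{Schreiber} S. J. Schreiber, \emph{On growth rates of subadditive functions for semiflows}, J. Differential Equations \textbf{148}, 334 (1998).
\bibitem{Ruelle} D. Ruelle, Bol. Soc. Brasil. Mat. \textbf{9}, 83 (1978).
\bibitem{Shilnikov} L. P. Shilnikov, Math. USSR Sb. \textbf{10}, 91 (1970).
\bibitem{Deng} B. Deng, \emph{On \v{S}il'nikov's homoclinic-saddle-focus theorem}, J. Differential Equations \textbf{102}, 305 (1993).
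\bibitem{HS} A. J. Homburg and B. Sandstede, \emph{Homoclinic and heteroclinic bifurcations in vector fields}, in Handbook of Dynamical Systems, Vol.~3 (Elsevier, 2010).
\bibitem{PC} L. M. Pecora and T. L. Carroll, Phys. Rev. Lett. \textbf{80}, 2109 (1998).
\end{thebibliography}

\end{document}
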